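# ZEST: Zero-Estimating Solver Tuning, and the Limits of Tuning Conjugate Gradients from Iteration Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a preconditioner parameter online across a sequence of linear systems. Khodak, Chow, Balcan and Talwalkar proved that iteration counts suffice to tune the stationary SSOR solver when the matrices are arbitrary and the right-hand sides are random. They left open the case of SSOR-preconditioned conjugate gradients (PCG). We show that their polynomial guarantee cannot extend to PCG. There are matrices of dimension and condition number $O(K^2)$ on which the best relaxation parameter needs $O(\log^2K\log(KT))$ iterations, while a learner that observes only counts needs $\Omega(K)$ iterations in each of $T$ rounds. An upper bound matches this ratio up to factors of $\log K$. We then introduce ZEST (**Z**ero-**E**stimating **S**olver **T**uning), which also reads the scalars that PCG computes while it runs. ZEST uses them to locate the jumps of the iteration count. Its regret against the true cost of the best parameter is $T^{3/4}$ times a factor that is polynomial in the condition number and polylogarithmic in the dimension, precision and horizon.

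## 1. Introduction

Numerical simulations solve long sequences of related linear systems, often by the preconditioned conjugate gradient method. The preconditioner usually has a parameter, such as the relaxation factor $\omega$ of symmetric successive over-relaxation (SSOR). A good value can save most of the work, but computing it may cost more than solving the system.

An alternative is to treat the solver as a bandit problem. The learner picks $\omega$, solves the current system, and observes how many iterations were needed. Khodak et al. [1] analyzed this approach in a *semi-stochastic* model, with arbitrary matrices and truncated Gaussian right-hand sides. For stationary SSOR they proved regret of order $T^{2/3}$ against the true expected cost of the best $\omega$, with a polynomial prefactor. For PCG they could compete only with an upper bound on the cost. They proposed the semi-stochastic analysis of PCG as a next step [1, Remark 1.1 and conclusion].

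The difficulty is that PCG responds to the entire spectrum. It can become much faster at a parameter where eigenvalues coincide, although the condition number barely changes. We show that such a parameter can be hidden from the iteration count, and that the solver's internal scalars reveal enough to compete with it.

**Our Contributions.** We settle whether polynomial regret is possible in this model.

- With count feedback, every learner can be forced to have linear regret for $\exp(\Omega(K/\log^2K))$ rounds, where $K$ bounds the cost of one solve. This holds even when the matrix never changes.
- We determine the best competitive ratio under count feedback. It is $\widetilde\Theta(1+K/\log T)$.
- With the scalars of the PCG recurrence as feedback, we obtain polynomial regret. The learner solves each system once and never inspects the matrix.

**Paper Organization.** Section 2 covers earlier work and Section 3 defines the model. Section 4 describes the hard matrices and the two learners. Section 5 states the theorems, and Sections 6 and 7 discuss them. All proofs are in Appendix A.

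## 2. Literature Review

The closest work is [1]. We use its model, its grid learner, and its idea of turning anti-concentration of the right-hand side into continuity of the expected cost. Bandit tuning has since been applied to PCG [2] and algebraic multigrid [3]. Statistical analyses of algorithm selection [4, 5] bound the number of training instances, but allow each instance to be evaluated at many parameters.

Bandit algorithms for piecewise constant losses require the discontinuities to be smoothed or dispersed [6, 7]. Their regret is polynomial in the required resolution, which for PCG can be exponential in $K$. Semi-bandit methods [8] avoid this dependence by observing the loss on a whole piece. ZEST instead observes one number at one parameter. It refines a partition adaptively, as zooming algorithms do [9, 10]. Its refinement rule combines the classical use of logarithmic derivatives to count zeros [11] with a score-function estimator [12].

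The sensitivity of conjugate gradients to the splitting of eigenvalues is known from Greenbaum's work [13]. Musco, Musco and Sidford [14] exhibited a few tiny intervals on which a residual polynomial needs degree $\Omega(\kappa^{1/5})$. Our clusters build on that idea. We also need to realize the clusters within the SSOR family and to prevent the counts from revealing where they collapse. For the latter we use a least-squares identity of Dereziński and Warmuth [15].

## 3. Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. Arithmetic is exact.

### 3.1 Preconditioned Conjugate Gradient Method

Write a symmetric positive definite matrix as $A=D+L+L^\top$, with $D$ diagonal and $L$ strictly lower triangular. The SSOR preconditioner, up to a scalar that does not affect PCG, is
$$M(\omega)=(D+\omega L)D^{-1}(D+\omega L)^\top,\qquad P(\omega)=M(\omega)^{-1},\qquad \omega\in[0,2].$$
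We use the following standard facts [16]. Started at zero, PCG has residuals $r_k=p_k(AP)b$, where $p_k$ minimizes $\|p(AP)b\|_{A^{-1}}$ over polynomials of degree at most $k$ with $p(0)=1$. The roots of $p_k$ and the reciprocals of the step lengths $\alpha_j$ lie between the extreme eigenvalues of $AP$. While $r_j\ne0$, the polynomial $p_{j+1}$ has degree $j+1$ and leading coefficient $\pm\alpha_0\cdots\alpha_j$. The increments $r_{j+1}-r_j$ are $A^{-1}$-orthogonal, with squared norms $\alpha_jr_j^\top Pr_j$. After exact termination we keep $p_k$ fixed.

For a tolerance $\varepsilon\in(0,1]$, the cost of a solve is
$$\mathrm{CG}(A,b,\omega)=\min\{k:\|r_k\|_2\le\varepsilon\}.$$
For $K\le n$, let $\mathcal A(n,\kappa,K)$ contain the symmetric $n\times n$ matrices with spectrum in $[1/\kappa,1]$ whose cost is at most $K$ for all $\omega$ and all $\|b\|^2\le n$. Rescaling $A$ does not change the residuals.

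Put $B=10n\kappa/\varepsilon$. The symmetric part of $D+\omega L$ is $(1-\frac\omega2)D+\frac\omega2A$, so $\|(D+\omega L)^{-1}\|\le\kappa$. Also $\|L\|\le\sqrt n$, and a dyadic decomposition of the triangle gives $\|L\|\le\log_2(2n)$. Hence
$$\|M\|\le B,\qquad \|P\|\le B^2,\qquad \|dP/d\omega\|\le B^5,\qquad \operatorname{spec}(AP)\subset[B^{-2},B^2].\tag{1}$$
The same bounds show that $AP$ has eigenvalue ratio $O(\kappa^4\log^2(2n))$. By the Chebyshev bound, one can therefore always take $K=O(\kappa^2\log^2B)$.

### 3.2 Semi-Stochastic Bandit

An adversary fixes $A_1,\dots,A_T\in\mathcal A(n,\kappa,K)$, with $T\ge2$. The vectors $b_t$ are independent standard Gaussians conditioned on $\|b_t\|^2\le n$. The learner knows $n,\kappa,K,\varepsilon,T$ and chooses $\omega_t$ from past feedback. Define
$$\mathrm{Cost}_T=\mathbb E\sum_t\mathrm{CG}(A_t,b_t,\omega_t),\qquad \mathrm{OPT}_T=\inf_\omega\mathbb E\sum_t\mathrm{CG}(A_t,b_t,\omega).$$
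The regret is $\mathrm{Cost}_T-\mathrm{OPT}_T$.

Under **count feedback**, the learner observes only the cost. Under **scalar feedback**, it also observes the numbers $\alpha_j$, $r_j^\top Pr_j$ and $\|r_j\|$. It may also let the solver run for $K$ iterations, in which case that round contributes $K$ to $\mathrm{Cost}_T$.

Write $b=mu$, where $m=\|b\|$ is independent of the direction $u$. The conditioning event has probability at least $1/2$, so Stirling's formula bounds the density of $\log m$ by $2\sqrt n$. Thus, for every $m_0>0$,
$$\Pr\big(|\log(m/m_0)|\le x\big)\le4\sqrt n\,x.\tag{2}$$
For fixed $u$, every residual is proportional to $m$.

## 4. Methodology

### 4.1 Hard Instance Generation

For $y\in[0,0.1]$ and $\sigma,\sigma'\in[0.01,0.03]$, define
$$G(y,\sigma,\sigma')=\begin{pmatrix}1&a_1&a_3\\a_1&1&a_2\\a_3&a_2&1\end{pmatrix},\qquad a_3=\frac{\sigma'}{2\sqrt\sigma},\qquad a_1\pm a_2=\sqrt{1-y-a_3^2+\sigma'\pm2\sqrt\sigma}.$$
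The entries are smooth functions of the parameters, and
$$(a_1a_2)^2=\sigma,\qquad 2a_1a_2a_3=\sigma',\qquad \det G=y.$$
Since $a_3<1$, the matrix is positive definite for $y>0$, with spectrum in $[y/3,3]$.

Given $K$ and $T$, set
$$R=\lceil C_1K\rceil,\quad \rho=(KT)^{-C_2},\quad \delta=\frac{\rho}{60T},\quad \beta=\frac1{\log_2K},\quad \xi=\frac{\beta}{C_3\log(K/\delta)}.$$
We first fix a small absolute constant $y_0$, and then large absolute constants $C_1,C_2,C_3$.

Cut the positive integers into consecutive *clusters*. Starting from $s=0$, the cluster following the integer $s$ has $1+\lfloor\xi s\rfloor$ elements. Let $\bar\jmath$ be the last element of the cluster containing $j$. Let $N$ be the largest cluster endpoint not exceeding $K/3$, so that $N>K/9$. With $\tau=1/(400N^2)$, put
$$y_j=y_0(\bar\jmath/N)^{2+\beta},\qquad \zeta_j=\frac{1+\bar\jmath/N}{100},\qquad G_j=G(y_j,\ \zeta_j+\tau jh,\ \zeta_j+\tau j).$$
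The hidden parameter is $h\in[h_0,h_0+\rho]$, where $h_0=2/9$. The matrix $A_h$ is block diagonal with $R$ copies of each of $G_1,\dots,G_N$.

We will show that the blocks of a cluster have identical preconditioned spectra when
$$g_h(\omega):=h\omega^2+1-\omega$$
vanishes. On $[0,2]$ this function is decreasing, satisfies $|g_h|\le1$, and has one zero $\omega_h\in[3/2,7/4]$. On $[0,5/4]$ it is at least $0.09$.

### 4.2 Grid Learner

Following [1], this learner runs Tsallis-INF on $\lceil T^{1/3}\rceil$ equally spaced parameters in $[0,2]$, with losses $\mathrm{CG}/K$. With $J$ arms and losses in $[0,1]$, Tsallis-INF has expected regret $O(\sqrt{JT})$ against each arm [17].

### 4.3 Probe Signal

Let $\eta=(BT)^{-C_4K^2}$ for a large constant $C_4$. From a run of $K$ iterations, the learner computes
$$\Gamma_k=\prod_{j=0}^{k-1}\frac{\alpha_j\,r_j^\top Pr_j}{\|r_0\|^2(\alpha_0\cdots\alpha_j)^2},\qquad f_k=\Gamma_k^2\big(\|r_k\|^2-\varepsilon^2\big)-\eta,\qquad Z=\sum_{k=1}^K\log\max\{|f_k|,\eta^2\}.\tag{3}$$
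Here $\Gamma_k=0$ if $r_{k-1}=0$. The factor $\Gamma_k^2$ clears the denominator of $\|r_k\|^2$ as a function of $\omega$. As a result, $Z$ approximates $\log|F|$ for a polynomial $F$ whose zeros account for the jumps of the cost.

### 4.4 Tuning Procedure

Write $\omega=1+x$ and $x=\cos\theta$. A dyadic interval $I\subset[0,\pi]$ of level $d$ has length $\pi s$, where $s=2^{-d}$. Let $\varphi$ be its midpoint and put $\varrho=1-s$. The Poisson kernel
$$\mathcal P_\varrho(\theta)=\frac{1-\varrho^2}{|1-\varrho e^{i\theta}|^2}$$
is a probability density with respect to $d\theta/2\pi$.

ZEST takes an integer parameter $S\ge2$ and sets
$$\gamma=T^{-1/4},\qquad J=1+\lceil T^{1/4}\rceil,\qquad \Theta=C_5S^2T^{3/4}\log T$$
for a large constant $C_5$. It stores intervals in $J$ slots. A stored interval is a *leaf* until it is split. Playing a slot means playing $x=\cos\varphi$ for its interval, or $x=0$ if the slot is empty.

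**Algorithm 1 (ZEST).** Store $[0,\pi]$ in the first slot and set all slot counters to zero. In each round:

1. With probability $1-\gamma$, play the slot chosen by Exp3.S [18] and report the loss to it.
2. Otherwise, report loss zero to Exp3.S and choose a slot uniformly. If it holds no leaf, play $x=0$. If it holds a leaf $I$:
   - Draw $\theta$ with density $\mathcal P_\varrho(\theta-\varphi)$ and probe at $\cos\theta$.
   - Add $(J/\gamma)X$ to the slot's counter, where
   $$X=2s\Big(S-\varrho\,\partial_\varrho\log\mathcal P_\varrho(\theta-\varphi)\cdot Z_t(\cos\theta)\Big).$$
   - If the counter is at least $\Theta$, the level of $I$ is below $S$, and two slots are empty, split $I$ and store its halves in them.

## 5. Theoretical Results

Our first result answers the question of [1] for count feedback. The learner stays within a constant factor of the worst possible cost, although a far better parameter exists.

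**Theorem 1** (Hardness of Count Feedback). *Let $K\ge9$, $2\le T\le e^K$ and $\varepsilon\in(0,1]$. The matrices $A_h/3$ belong to $\mathcal A(n,\kappa,K)$ with $n,\kappa\le CK^2$, and the following hold.*

*(a) For every $h$ and $b$, we have $\mathrm{CG}(A_h,b,\omega_h)\le C\log^2K\,\log(KT)$.*

*(b) For every randomized learner with count feedback there is an $h$ such that, when $A_t=A_h/3$ for all $t$, the learner pays at least $K/9$ in every round with probability at least $9/10$.*

For large $K$, the regret is therefore at least $KT/20$ whenever $T\le\exp(cK/\log^2K)$. This excludes every bound of the form $\mathrm{poly}(n,\kappa,1/\varepsilon)\,T^{1-a}$ with $a>0$.

Counts do permit learning over exponentially long horizons. The next theorem describes the whole trade-off.

**Theorem 2** (Guarantee under Count Feedback). *For every $k\in\{1,\dots,K\}$, the grid learner satisfies*
$$\mathrm{Cost}_T\le\frac Kk\,\mathrm{OPT}_T+B^{Ck}\,T^{2/3}.$$

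Taking $k=K$ gives sublinear regret. For $T\ge B^{6C}$, taking $k=\min\{K,\lfloor\log T/(6C\log B)\rfloor\}$ gives ratio $O(1+K\log B/\log T)$ with additive term $T^{5/6}$.

Now take $n,\kappa$ as in Theorem 1, $1/\varepsilon\le\mathrm{poly}(K)$ and $B^{6C}\le T\le e^K$. For large $K$, the two theorems show that the smallest ratio $\Lambda$ for which a learner can guarantee $\mathrm{Cost}_T\le\Lambda\,\mathrm{OPT}_T+KT/20$ satisfies
$$\frac{cK}{\log^2K\,\log T}\le\Lambda\le O\Big(1+\frac{K\log K}{\log T}\Big).$$

The analysis of ZEST uses only three properties of the losses, so we state it in general form. The regret is polylogarithmic in the resolution $2^S$.

**Theorem 3** (Bandits with Polynomial Boundaries). *Let the random triples $(\ell_t,Z_t,F_t)$ be independent across $t$. Here $\ell_t:[-1,1]\to[0,1]$, $Z_t:[-1,1]\to[-S,S]$, and $F_t$ is a nonzero real polynomial of degree at most $S$. Write $\bar\ell_t=\mathbb E\ell_t$, and suppose that for all $x\le x'$:*

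- *(H1) $\mathbb E\,\big|Z_t(x)-\log|F_t(x)|\big|\le1/T$.*
- *(H2) $|\bar\ell_t(x)-\bar\ell_t(x')|\le\Pr(F_t\text{ has a zero in }[x,x'])+1/T$.*
- *(H3) $|\bar\ell_t(x)-\bar\ell_t(x')|\le1/T$ whenever $x'-x\le\pi2^{-S}$.*

*Suppose that playing $x$ costs and reveals $\ell_t(x)$, while probing $x$ costs $1$ and reveals $Z_t(x)$. Then ZEST has expected regret $O(S^3T^{3/4}\log T)$ against every fixed $x$.*

The signal (3) has these properties, which removes the exponential barrier for PCG.

**Theorem 4** (Polynomial Regret under Scalar Feedback). *With $S=\lceil C\kappa K^3\log^2(BT)\rceil$, ZEST satisfies*
$$\mathrm{Cost}_T-\mathrm{OPT}_T=O\big(\kappa^3K^{10}\,T^{3/4}\log^7(BT)\big).$$
*In particular, regret $\mathrm{poly}(\kappa,\log(nT/\varepsilon))\,T^{3/4}$ is achievable on every sequence of symmetric matrices with spectrum in $[1/\kappa,1]$.*

## 6. Discussion

A stationary solver applies the same polynomial whatever the spectrum, and this underlies the Lipschitz bound in [1]. PCG adapts its polynomial to the spectrum. In our instances, a tiny move away from $\omega_h$ splits the clusters and forces PCG to resolve each eigenvalue separately. The count then stays at its maximum and gives no indication of the distance to $\omega_h$. The logarithm of a polynomial behaves differently: a zero affects it at every scale, so it can be located by successive refinement.

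**Limitations.** The results concern one parameter, an absolute stopping criterion and exact arithmetic. Rounding can remove the speedup at $\omega_h$ [13, 14]. The hard matrices are built for the proof and do not conflict with the empirical success of bandit tuning [2, 3]. The exponents in Theorem 4 are not optimized, and we have not tested ZEST numerically.

## 7. Conclusion and Future Work

In the semi-stochastic model, tuning SSOR-preconditioned conjugate gradients takes exponentially many rounds with iteration counts and polynomially many with the solver's scalars. It remains open whether $T^{3/4}$ can be improved to $T^{2/3}$ with a polynomial prefactor. Other natural extensions are preconditioners with several parameters and solvers in finite precision.

## Appendix A. Theoretical Result Proofs

### A.1 The Lower Bound

**Lemma 1** (Spectrum of a Block). *Let $M$ be the SSOR preconditioner of $G=G(y,\sigma,\sigma')$. Put $\nu=\omega(2-\omega)$ and $z=\omega^2\sigma+(1-\omega)\sigma'$. Then*
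$$\det(G-\lambda M)=\chi(\lambda):=(1-\lambda)^3-(1-\nu\lambda)\big((1-y)(1-\lambda)-z\lambda\big).$$
*There is a constant $y_*>0$ such that, on the box $(y,z,\omega)\in[0,y_*]\times[0.005,0.07]\times[0,2]$, the roots of $\chi$ are smooth functions*
$$\lambda_1\in[0,\tfrac14],\qquad \lambda_2\in[\tfrac34,0.998],\qquad \lambda_3\in[0.999,4].$$
*Moreover, $\lambda_1=ye^\psi$ for a smooth $\psi$ with $\partial_z\psi\ge1/3$, and*
$$(1-\nu\lambda_1)(1-\nu\lambda_2)(1-\nu\lambda_3)=(1-\omega)^6.\tag{4}$$

*Proof.* With $v=1-\lambda$ and $w=1-\omega\lambda$, we have $G-\lambda M=vI+w(L+L^\top)-\lambda\omega^2LL^\top$ and $w^2+v\lambda\omega^2=1-\nu\lambda$. Taking the Schur complement of the first entry gives the determinant
$$v^3-(1-\nu\lambda)\big[v(a_1^2+a_2^2+a_3^2)-2wa_1a_2a_3-\lambda\omega^2a_1^2a_2^2\big].$$
Substituting $w=v+(1-\omega)\lambda$ gives $\chi$. Evaluating $\chi$ at $1/\nu$ proves (4), which is trivial for $\nu=0$.

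Put $q=1-\omega$, so that $q^2+\nu=1$. At $y=0$ we have $\chi(\lambda)=-\lambda Q(\lambda-1)$, where
$$Q(x)=x^2-(q^2-z\nu)x-zq^2.$$
Here $Q(-z)\ge0$, $Q(-z/2)<0$, $Q(0)\le0$ and $Q(2)>0$. The roots of $\chi$ are thus $0$, a point of $[1-z,1-z/2]$, and a point of $[1,3]$. They are simple, so the implicit function theorem and compactness give the stated ranges and smoothness for small $y$.

The product of the roots is $y$, so $\psi=-\log(\lambda_2\lambda_3)$. At $y=0$ this equals $-\log(1+q^2-z)$, whose derivative in $z$ is at least $1/2$. Decreasing $y_*$ completes the proof. ∎

Take $y_0\le y_*$, and let $\lambda_{j,e}$ be the $e$-th root for $G_j$. For this block,
$$z_j=\zeta_j(\omega^2-\omega+1)+\tau j\,g_h(\omega)\in[0.005,0.07].$$
For two blocks write $\Delta y=y_j-y_i$ and $\Delta z=z_j-z_i$. Then
$$\begin{aligned}\bar\jmath=\bar\imath&\ \Longrightarrow\ \Delta y=0,\quad \Delta z=\tau(j-i)g_h(\omega);\\ \bar\jmath>\bar\imath&\ \Longrightarrow\ \Delta z\ge\frac{\bar\jmath-\bar\imath}{200N},\quad 0<\Delta y\le600y_0\Delta z.\end{aligned}\tag{5}$$
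Evaluating the difference of their characteristic polynomials at $\lambda_{i,e}$ gives
$$\lambda_{j,e}-\lambda_{i,e}=\frac{(1-\nu\lambda_{i,e})\,E}{\prod_{e'\ne e}(\lambda_{i,e}-\lambda_{j,e'})},\qquad E=(1-\lambda_{i,e})\Delta y+\lambda_{i,e}\Delta z.\tag{6}$$
The denominator has absolute value in $[c,C]$. For small $y_0$, (5) gives $|E|\ge\frac12\lambda_{i,e}|\Delta z|$ in all cases. Indeed, for $e=1$ the two terms of $E$ cannot have opposite signs, and for $e\ge2$ the second term dominates.

Also, for $\bar\jmath>\bar\imath$ we have $\psi_j-\psi_i\ge\Delta z/3-C\Delta y\ge0$, so
$$\lambda_{j,1}/\lambda_{i,1}\ge(\bar\jmath/\bar\imath)^{2+\beta}.\tag{7}$$

**Lemma 2** (Interpolation Bound). *Suppose $|g_h(\omega)|\ge\delta$. Let $x_1,\dots,x_d$ be the $N$ eigenvalues $\lambda_{j,1}$. If $\omega\ge5/4$, we may instead take all $3N$ eigenvalues. Then every polynomial $p$ of degree below $d$ with $p(0)=1$ satisfies $\sum_ip(x_i)^2\ge1/(4d)$.*

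*Proof.* We show that $\prod_{j\ne i}|1-x_i/x_j|\ge1/2$ for every $i$. The nodes are then distinct, and Lagrange interpolation at zero gives $1\le2\sum_i|p(x_i)|$. Cauchy–Schwarz then proves the lemma. The constants in this proof do not depend on $y_0$.

Fix a block $i$. Let $t=\bar\imath$, and let $\mu$ be the size of its cluster, so that $\mu-1\le\xi(t-1)$. Cluster sizes are nondecreasing. Every $j$ in an earlier cluster therefore satisfies $j\le t-\mu$ and $\bar\jmath\le j+\mu-1$.

By (5) and (6), each $j\ne i$ in the same cluster gives $|1-\lambda_{i,e}/\lambda_{j,e}|\ge c\delta/K^2$. This holds for $e=1$ always, and by (4) it holds for $e\ge2$ when $\omega\ge5/4$. For large $C_3$,
$$(c\delta/K^5)^{\mu-1}\ge2^{-\beta(t-1)}.\tag{8}$$

*The node $\lambda_{i,1}$.* By (7), the small eigenvalues of later clusters contribute at least $\prod_{j>t}(1-t^2/j^2)$. Those of earlier clusters contribute at least
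$$\prod_{j=\mu}^{t-1}\big((t/j)^{2+\beta}-1\big)\ge K^{-3(\mu-1)}\prod_{j<t}(t/j)^\beta\big(t^2/j^2-1\big).$$
Now $\prod_{j<t}(t/j)=t^t/t!\ge2^{t-1}$, and
$$\prod_{j\le N,\,j\ne t}\Big|1-\frac{t^2}{j^2}\Big|=\frac{(N+t)!\,(N-t)!}{2\,(N!)^2}\ge\frac12\Big(1+\frac tN\Big)^t\ge\frac12\,2^{t^2/N}.$$
Together with (8), this bounds the product over the other small eigenvalues below by $\frac122^{t^2/N}$. Each of the $2N$ large eigenvalues contributes at least $1-\frac43\lambda_{i,1}\ge\exp(-Cy_0t^2/N^2)$. For small $y_0$, including them keeps the product at least $1/2$.

*The node $\lambda_{i,e}$, for $e\ge2$ and $\omega\ge5/4$.* Each small eigenvalue contributes at least $c/y_0$, and each eigenvalue of the other large branch at least $c$. Within branch $e$, the cluster of $i$ contributes at least $2^{-N}$ by (8). By (4)–(6), the other clusters contribute at least
$$\prod_{\bar\jmath\ne t}\frac{c\,|\bar\jmath-t|}N\ge c^N\,\frac{(t-\mu)!}{N^{t-\mu}}\cdot\frac{(N-t)!}{N^{N-t}}\ge c^Ne^{-2N}.$$
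The full product is at least $(c/y_0)^N$, which exceeds $1$ for small $y_0$. ∎

Near $\omega=1$ the third branch collapses, so the count need not equal $3N$. The next lemma will show that it still reveals almost nothing about $h$.

**Lemma 3** (Relative Stability). *Let $x_i,w_i>0$, and let $p$ minimize $\sum_iw_ip(x_i)^2$ over polynomials of degree at most $k$ with $p(0)=1$, where $k\ge1$. Define $p^*$ likewise from $x_i^*,w_i^*$. Suppose that each $x_i^*$, $w_i^*$ and $x_i^*-x_j^*$ equals its unstarred counterpart times a factor in $[e^{-a},e^a]$, where $k^2a\le1$. Then*
$$\sum_iw_i\big(p(x_i)-p^*(x_i^*)\big)^2\le Ck^5a^2\sum_iw_ip(x_i)^2.$$

*Proof.* If there are at most $k$ distinct nodes, both sides vanish. Otherwise, for an index set $U$ let $\Delta_U$ be the Vandermonde determinant of its nodes. For $|U|=k$, put
$$d_U=\Delta_U^2\prod_{j\in U}w_jx_j^2,\qquad \pi_U=\frac{d_U}{\sum_{U'}d_{U'}},\qquad p_U(x)=\prod_{j\in U}(1-x/x_j).$$
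Cramer's rule and the Cauchy–Binet formula, applied to the normal equations, give $p=\sum_U\pi_Up_U$. We also have the identity of [15]:
$$\sum_U\pi_U\sum_iw_ip_U(x_i)^2=(k+1)\,\frac{\sum_{|V|=k+1}\Delta_V^2\prod_{j\in V}w_j}{\sum_Ud_U}=(k+1)\sum_iw_ip(x_i)^2.$$
The first equality groups terms by $V=U\cup\{i\}$. The second expresses a squared distance to a subspace as a ratio of Gram determinants.

Each term $\pi_Up_U(x_i)$ changes by a factor within $e^{\pm Ck^2a}$ under the perturbation. Hence $|p(x_i)-p^*(x_i^*)|\le Ck^2a\sum_U\pi_U|p_U(x_i)|$. Square this, apply Cauchy–Schwarz, and sum with weights $w_i$. ∎

**Proof for Theorem 1.** The dimension is $n=3NR=O(K^2)$. Since $N^\beta\le2$, we have $y_j\ge y_0/(2N^2)$, so $\kappa=O(K^2)$. There are at most $3N\le K$ distinct preconditioned eigenvalues, so PCG terminates within $3N$ steps.

At $\omega_h$, the pair $(y_j,z_j)$ depends only on the cluster of $j$. By Lemma 1, each cluster then contributes three distinct eigenvalues. Successive cluster endpoints grow by a factor of at least $1+\xi$, so there are $O(\xi^{-1}\log K)$ clusters. This proves (a). We prove (b) in three steps.

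*Step 1: the count is large.* The preconditioner of each block has determinant one and bounded entries, so $cI\preceq P\preceq CI$. Write $b=\sum_{j,e}b_{j,e}$, where $b_{j,e}$ is the spectral component for $\lambda_{j,e}$ on the $R$ copies of $G_j$. These components are $P$-orthogonal. Put $W_{j,e}=\|b_{j,e}\|_P^2$.

Before conditioning, $W_{j,e}$ is a $\chi^2_R$ variable times a factor of at least $c$, and $\Pr(\chi_R^2\le R/2)\le e^{-R/16}$. Call $b$ *good* for $(h,\omega)$ if all $W_{j,e}\ge cR/2$. For fixed $(h,\omega)$, this fails with probability at most $2Ke^{-R/16}\le1/(60T)$.

If $b$ is good, then $\|r_k\|^2\ge cR\sum_{j,e}p_k(\lambda_{j,e})^2$. For large $C_1$, this exceeds $1\ge\varepsilon^2$ whenever Lemma 2 applies to $p_k$. So, for good $b$ and $|g_h(\omega)|\ge\delta$,
$$\mathrm{CG}(A_h,b,\omega)\ge N,\qquad\text{and}\qquad \mathrm{CG}(A_h,b,\omega)=3N\ \text{ if }\omega\ge5/4.\tag{9}$$

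*Step 2: residuals are stable for $\omega<5/4$.* Suppose $b$ is good for both $(h_0,\omega)$ and $(h,\omega)$. Passing from $h_0$ to $h$ fixes each $y_j$ and changes each $z_j$ by $O(\rho)$.

By Lemma 1, the eigenvalues and the gaps between different branches change by factors $1+O(\rho)$. The same is true of $1-\nu\lambda_{j,e}$, where we use (4) for $e=3$. Within a cluster, $E$ changes by a factor $1+O(\rho)$, because $g_h(\omega)\ge0.09$. Between clusters, $|E|\ge c/K^3$ and $E$ changes by $O(\rho)$. By (6), every gap therefore changes by a factor $1+O(K^3\rho)$.

The spectral projections of a block are smooth in its parameters. Hence each $b_{j,e}$ moves by $O(\rho\sqrt n)$, and each $W_{j,e}$ changes by a factor $1+O(\rho n)$.

PCG minimizes $\|r_k\|_{A^{-1}}^2=\sum w_{j,e}\,p_k(\lambda_{j,e})^2$, with weights $w_{j,e}=W_{j,e}/\lambda_{j,e}\ge c$. Use unstarred symbols for $h_0$ and starred symbols for $h$. For $k\le K$, we have $|p_k(\lambda_{j,e})|\le K^C\|r_k\|$, and Lemma 3 gives $|p_k(\lambda_{j,e})-p_k^*(\lambda^*_{j,e})|\le K^C\rho\|r_k\|$. Summing over the components of $r_k=\sum p_k(\lambda_{j,e})b_{j,e}$ yields
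$$\|r_k-r_k^*\|\le K^C\rho\,\|r_k\|.$$
The two counts thus agree unless some $\|r_k\|$ is within a factor $\exp(2K^C\rho)$ of $\varepsilon$. By (2), this exceptional event has probability at most $8\sqrt n\,(K+1)K^C\rho\le1/(30T)$ for large $C_2$.

*Step 3: coupling.* Run the learner with simulated feedback, equal to $3N$ if $\omega_t\ge5/4$ and to $\mathrm{CG}(A_{h_0},b_t,\omega_t)$ otherwise. Independently draw $h$ uniformly from $[h_0,h_0+\rho]$. In this run, $\omega_t$, $b_t$ and $h$ are independent. In each round, each of the following events has probability at most $1/(30T)$:

- $b_t$ is not good for $(h_0,\omega_t)$ or for $(h,\omega_t)$.
- $\omega_t<5/4$ and the exceptional event of Step 2 occurs.
- $|g_h(\omega_t)|<\delta$. This requires $\omega_t\ge5/4$, and so has probability at most $2\delta/\rho$.

With probability at least $9/10$, none of them ever occurs. By (9), Step 2 and induction on $t$, the true run on $A_h$ then coincides with the simulated run, and every round costs at least $N>K/9$. Averaging over $h$ gives a fixed value for which (b) holds. ∎

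### A.2 The Count-Feedback Upper Bound

**Lemma 4** (Lipschitz Residuals). *Let $A\in\mathcal A(n,\kappa,K)$ and $k\ge1$. For a unit right-hand side $u$, we have $\|r_k(\omega)-r_k(\omega^*)\|\le B^{Ck}|\omega-\omega^*|$ for all $\omega,\omega^*\in[0,2]$.*

*Proof.* Use the $A^{-1}$ inner product, with norm $|\cdot|$. Put $H=AP(\omega)$, and star the quantities at $\omega^*$. By symmetry assume $|r_k^*|\le|r_k|$. We may assume $r_k\ne0$, since otherwise both residuals vanish.

Every PCG polynomial $p$ of degree at most $k$, at either parameter, has its roots in $[B^{-2},B^2]$. Telescoping over its linear factors and using (1) gives
$$|p(H)u-p(H^*)u|\le a:=B^{Ck}|\omega-\omega^*|.$$
Expand $q=p_k-p_k^*$ as $\sum_{j=1}^kc_j(p_j-p_{j-1})$. Optimality gives $|r_j|\le|(I-H/B^2)r_{j-1}|\le(1-B^{-4})|r_{j-1}|$. The orthogonal vectors $r_j-r_{j-1}$ therefore have norms at least $B^{-4}|r_k|$. It follows that $|c_j|\le B^4|q(H)u|/|r_k|$, and
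$$|q(H)u-q(H^*)u|\le2kaB^4\,|q(H)u|/|r_k|.$$
Since $q(0)=0$, optimality also gives $\langle r_k,q(H)u\rangle=\langle r_k^*,q(H^*)u\rangle=0$. Hence
$$|q(H)u|^2=-\langle p_k^*(H)u-r_k^*,\,q(H)u\rangle-\langle r_k^*,\,q(H)u-q(H^*)u\rangle\le a(1+2kB^4)\,|q(H)u|.$$
Finally, $\|r_k-r_k^*\|\le|r_k-r_k^*|\le|q(H)u|+a$. ∎

**Proof for Theorem 2.** The function $s\mapsto\Pr(ms\le\varepsilon)$ equals one for $s\le\varepsilon/\sqrt n$. Beyond that point, its derivative has absolute value at most $2\sqrt n/s\le2n/\varepsilon$. Conditioning on $u$ and applying Lemma 4 gives
$$\Pr\big(\text{the tests }\|r_j\|\le\varepsilon\text{ at }\omega\text{ and }\omega^*\text{ disagree for some }j\le k\big)\le B^{Ck}|\omega-\omega^*|.\tag{10}$$
Fix $\omega$, and let $\omega^*$ be the nearest grid point. Suppose the tests agree. If the cost at $\omega$ is at most $k$, the two costs are equal. Otherwise, the cost at $\omega^*$ is at most $K$, which is at most $K/k$ times the cost at $\omega$. Thus
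$$\mathbb E\,\mathrm{CG}(A_t,b_t,\omega^*)\le\frac Kk\,\mathbb E\,\mathrm{CG}(A_t,b_t,\omega)+KB^{Ck}T^{-1/3}.$$
Sum over $t$, add the bandit regret $O(KT^{2/3})$, and use $K\le B$. ∎

### A.3 Analysis of ZEST

**Proof for Theorem 3.**

*Step 1: a nonnegative measure of nearby zeros.* Write each root of a nonzero polynomial $F$ of degree at most $S$ as $(z+1/z)/2$, with $0<|z|\le1$. Since
$$\cos\theta-\tfrac12(z+1/z)=-\tfrac1{2z}(1-ze^{i\theta})(1-ze^{-i\theta}),$$
we have
$$\log|F(\cos\theta)|=\text{const}+\sum_z\log|1-ze^{-i\theta}|.$$
The sum contains $z$ and $\bar z$ for each root. We pad it with $z=0$ to exactly $2S$ terms.

For a dyadic interval $I$, let $U(\varrho)$ be the integral of this function against $\mathcal P_\varrho(\theta-\varphi)\,d\theta/2\pi$. Poisson's formula gives $U(\varrho)=\text{const}+\sum_z\log|1-v_z|$, where $v_z=\varrho ze^{-i\varphi}$. Define the *mass*
$$\mathfrak m(I):=2s\big(S-\varrho\,U'(\varrho)\big)=s\sum_z\frac{1-|v_z|^2}{|1-v_z|^2}\ge0.$$
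Let $\bar{\mathfrak m}_t(I)$ be its expectation for $F=F_t$.

If $F(\cos\theta_0)=0$ for some $\theta_0\in I$, the term $z=e^{i\theta_0}$ contributes at least $s^2/(s^2+\pi^2s^2/4)>1/4$. By (H2),
$$|\bar\ell_t(\cos\theta)-\bar\ell_t(\cos\varphi)|\le4\bar{\mathfrak m}_t(I)+1/T\qquad(\theta\in I).\tag{11}$$

The midpoints at one level are among $Q=2/s$ equally spaced angles. Summing $\frac{1-|v|^2}{|1-v|^2}=\operatorname{Re}\frac{1+v}{1-v}$ over all these angles gives $Q\operatorname{Re}\frac{1+v^Q}{1-v^Q}$. Since $|v|^Q\le e^{-2}$, this is at most $3Q/2$. So, at each level,
$$\sum_I\bar{\mathfrak m}_t(I)\le6S.\tag{12}$$

*Step 2: the counters track the mass.* Direct differentiation gives $|\partial_\varrho\log\mathcal P_\varrho|\le3/s$, so $|X|\le8S$. Differentiating $U$ under the integral and using (H1) gives $|\mathbb EX-\bar{\mathfrak m}_t(I)|\le6/T$ for a probe of $I$.

A slot's counter, minus the sum of its conditional expected increments, is a martingale. Its increments are bounded by $a=16SJ/\gamma=O(S\sqrt T)$. Its total conditional variance is at most $V=64S^2JT/\gamma=O(S^2T^{3/2})$. By Freedman's inequality [19], the probability that it ever reaches $x$ in absolute value is at most $2\exp(-x^2/(2V+2ax/3))$.

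Call the sum of $\bar{\mathfrak m}_t(I)$, over the rounds so far in which $I$ was a leaf, its *accumulated mass*. For large $C_5$, with probability at least $1-1/T$, every counter always stays within $\Theta/2$ of the accumulated mass. The complementary event adds at most $1$ to the bound in Step 3.

On this event, an interval whose counter reaches $\Theta$ has accumulated mass at least $\Theta/2$. By (12), at most $12S^2T/\Theta\le T^{1/4}/2$ intervals of level below $S$ can do so. The slots therefore never run out. Consequently, every interval of level below $S$ has counter below $\Theta$ at the start of its last round as a leaf. Its final accumulated mass is at most $3\Theta/2+6S\le2\Theta$.

*Step 3: regret.* Fix $x^*=\cos\theta^*$. Let $I_t$ be the leaf containing $\theta^*$ at the start of round $t$, breaking ties consistently, and let $x_t$ be the point played by its slot. The sequence $I_t$ changes at most $S$ times. Using (11) below level $S$ and (H3) at level $S$,
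$$\mathbb E\sum_t\big(\bar\ell_t(x_t)-\bar\ell_t(x^*)\big)\le8S\Theta+2.$$

Condition on all the triples and on the probing randomness. The slot losses then form a fixed sequence, because the partition does not depend on the choices of Exp3.S. When tuned for $S$ switches, Exp3.S has expected regret $O(\sqrt{SJT\log(JT)})$ against every arm sequence with at most $S$ switches [18, Section 8].

Since $x_t$ depends only on the past, $\mathbb E\ell_t(x_t)=\mathbb E\bar\ell_t(x_t)$. The rounds that use the second branch of Algorithm 1 cost at most $\gamma T$ in expectation. The regret is therefore at most
$$\gamma T+O\big(\sqrt{SJT\log(JT)}\big)+8S\Theta+2=O(S^3T^{3/4}\log T).\qquad∎$$

**Proof for Theorem 4.** We apply Theorem 3 with $x=\omega-1$, $\ell_t=\mathrm{CG}/K$, and $Z_t$ from (3). Fix a round and write $b=mu$.

*Step 1: analyticity.* Let $V=[APu,\dots,(AP)^ku]$. The orthogonality and leading coefficients recalled in Section 3.1 give $\Gamma_k=\det(V^\top A^{-1}V)$. Solving the normal equations gives
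$$\Gamma_kr_k/m=\Gamma_ku-V\operatorname{adj}(V^\top A^{-1}V)\,V^\top A^{-1}u.$$
Both sides vanish when $\Gamma_k=0$. Thus $f_k=m^2X_k-Y_k$, where $X_k$ and $Y_k=\varepsilon^2\Gamma_k^2+\eta$ are polynomials in the entries of $P$ and $u$ and do not depend on $m$.

Put $\delta_0=1/(2\kappa\log_2(2n))$. For complex $\omega$ within $\delta_0$ of $[0,2]$, a Neumann series gives $\|(D+\omega L)^{-1}\|\le2\kappa$. In this region $X_k$ and $Y_k$ are analytic and bounded by $B^{CK^2}$. In the variable $x$, the region contains the Bernstein ellipse with parameter $1+\delta_0$.

If a function is analytic and bounded by $H$ in that ellipse, its Chebyshev truncation of degree $d$ has uniform error at most $2H(1+\delta_0)^{-d}/\delta_0$ on $[-1,1]$ [20, Theorem 8.2]. Truncate $X_k$ and $Y_k$ at degree $d=O(\kappa K^2\log^2(BT))$, so that each error is at most $\eta^3/(n+1)$. This gives real polynomials satisfying
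$$\tilde f_k=m^2\tilde X_k-\tilde Y_k,\qquad |\tilde f_k-f_k|\le\eta^3,\qquad \tilde Y_k\ge\eta/2,$$
where $\tilde X_k$ and $\tilde Y_k$ do not depend on $m$. Set $F=\prod_{k\le K}\tilde f_k$. For a large constant in $S$, we have $\deg F\le S$ and $|Z|\le S$.

*Step 2: (H1).* Fix $x$ and $u$, and let $s\ge0$. If $|\tilde f_k|\le\eta^2e^{-s}$, then $m^2\tilde X_k/\tilde Y_k$ is within $2\eta e^{-s}$ of $1$. By (2), this has probability at most $8\sqrt n\,\eta e^{-s}$. In particular, $F$ is almost surely nonzero. Integrating over $s$ gives
$$\mathbb E\big[\log\max\{|\tilde f_k|,\eta^2\}-\log|\tilde f_k|\big]\le8\sqrt n\,\eta.$$
Replacing $\tilde f_k$ by $f_k$ inside the maximum changes the logarithm by at most $\eta$. The total error is at most $9K\sqrt n\,\eta\le1/T$.

*Step 3: (H2).* Fix two parameters and put $a=1/(B^2T)$. By (2), with probability at least $1-1/T$, no residual norm $\|r_k\|$ with $1\le k\le K$ is within a factor $e^a$ of $\varepsilon$ at either parameter. Assume this, and suppose the costs differ. Name the parameters so that $\mathrm{CG}(A,b,\omega)=k<\mathrm{CG}(A,b,\omega^*)$. Since $r_0=b$ at both, $k\ge1$.

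At $\omega$ we have $f_k\le-\eta$. At $\omega^*$, all of $\|r_0\|,\dots,\|r_k\|$ exceed $\varepsilon$, so (1) and (3) give $\Gamma_k\ge B^{-CK^2}$. Hence, for large $C_4$,
$$f_k(\omega^*)\ge2a\varepsilon^2B^{-2CK^2}-\eta\ge\eta.$$
So $\tilde f_k$ changes sign between the two parameters, and $F$ has a zero there.

*Step 4: (H3).* Apply (10) with $k=K$, noting that $\pi2^{-S}B^{CK}\le1/T$.

Theorem 3, multiplied by $K$, gives regret $O(KS^3T^{3/4}\log T)$, which is the stated bound. The last assertion follows by taking $K=O(\kappa^2\log^2B)$, as in Section 3.1. ∎
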